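# The Easy-Hard-Easy Pattern in the Proof Complexity of Random Job Shop Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much work is needed to certify a schedule for a random instance of the job shop scheduling problem (JSP) with $N$ jobs, $M$ machines, uniformly random routes, and bounded i.i.d. durations. Streeter and Smith (2006) conjectured that difficulty first rises and then falls as $N/M$ grows. We prove this for a proof system that captures branch and bound and clause learning over start-time bounds and precedences between jobs, without dominance rules or cutting planes.

For fixed $a$ and $\sqrt M\log M\le N\le aM$, with high probability every proof of optimality in this system has $\exp(\Omega(N/\log^2N))$ steps. This holds even if one step may solve the time-indexed linear program, or solve exactly the relaxation to any $cN/\log^2N$ machines or jobs, for a small constant $c$. For integer durations, $\exp(O(N\log N))$ steps suffice. At each fixed ratio, the lower bound also applies to certifying a factor of $1+\epsilon$, if $\epsilon$ is small enough. In contrast, for each $\epsilon$, a priority rule and a one-step proof achieve this factor once $N/M$ is small enough or large enough. If durations are not constant and $N\le\sqrt M/\log^2M$, exact solution is easy too.

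## 1. Introduction

### 1.1 Motivations

Random JSP instances with about as many jobs as machines are notoriously hard to solve. Streeter and Smith (2006) proved that priority rules are almost always optimal when one of $N$ and $M$ is fixed and the other tends to infinity. For intermediate ratios they measured the search trees of the algorithm of Brucker, Jurisch, and Sievers (1994). On this evidence they conjectured an "easy-hard-easy" pattern like that of random 3-SAT.

For random 3-SAT, hardness has a rigorous basis. Chvátal and Szemerédi (1988) showed that resolution refutations have exponential size, so no choice of heuristics makes a resolution-based solver fast. Our goal is a theorem of this kind for the JSP.

Such a theorem has to account for the strong reasoning that scheduling solvers perform at each node, including edge finding, one-machine relaxations and linear programming. We therefore charge only one step for each such inference.

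### 1.2 Contributions

The results below concern the random instances of §3.1 and the refutations of §3.2, and they hold with high probability. Let $\ell_0$ be the trivial lower bound on makespan, namely the larger of the longest job length and the largest machine workload.

Our main results hold for $\sqrt M\log M\le N\le aM$, where $a$ is any constant.

- For every $\epsilon>0$ there is $c>0$ such that no refutation with $\exp(cN/\log^2N)$ steps raises the lower bound to $\ell_0+\epsilon N$. Each step may treat $cN/\log^2N$ machines or jobs exactly, or solve the time-indexed relaxation (Theorem 1).
- The optimum exceeds $\ell_0$ by $\Omega(N)$, so proofs of optimality need more than that many steps (Theorems 2 and 3). For integer durations, the shortest proof has size $\exp(N^{1+o(1)})$ (Proposition 1).

We complement these with two results on easy instances.

- For each $\epsilon$, one priority rule comes within a factor $1+\epsilon$ of $\ell_0$ whenever $N/M$ is small enough or large enough (Theorem 4). This completes the easy-hard-easy pattern for approximate certificates (Corollary 1).
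- If durations have positive variance and $N\le\sqrt M/\log^2M$, a schedule of makespan $\ell_0$ can be found in polynomial time (Theorem 5). Proving optimality therefore becomes hard within logarithmic factors of $N=\sqrt M$, where $N/M$ still tends to $0$.

## 2. Related Work

### 2.1 Random Job Shops

The closest earlier work is that of Streeter and Smith (2006). We use their model and their priority rule $\pi_\infty$, and part (b) of Theorem 5 is their argument with $M$ allowed to grow.

For unit durations, the trivial bound is known to be asymptotically tight when $N=o(\sqrt M)$ (Hromkovič, Mömke, Steinhöfel, & Widmayer, 2007) and when workloads are much larger than job lengths (Scheideler, 1998). Rothvoß (2013) proved a makespan lower bound for packets that follow random permutations, by counting waiting patterns. Our Lemma 7 adapts his method. None of these papers bounds the length of a search from below.

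### 2.2 Lower Bounds for Complete Search

Exponential lower bounds are known for random knapsack problems (Chvátal, 1980), random formulas (Chvátal & Szemerédi, 1988), and coloring of random graphs (Beame, Culberson, Mitchell, & Moore, 2005). Dey, Dubey, and Molinaro (2023) construct integer programs that are hard for general branch and bound. Sidorov, Marijnissen, and Demirović (2025) use the pigeonhole principle to obtain an exponential bound for a constructed family of scheduling instances. We know of no earlier superpolynomial lower bound for random JSP instances.

Our proof follows a standard outline. A random restriction makes every line of a short proof narrow (Beame & Pitassi, 1996), and a family of extendable partial solutions rules out narrow proofs (Atserias & Dalmau, 2008). The work lies in carrying this out for start times, where a literal may be almost always false and every machine constrains every job. Lemma 3 is in the spirit of the coding lemma of Paturi, Pudlák, and Zane (1999). The use of random delays to spread load goes back to Leighton, Maggs, and Rao (1994).

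## 3. Instances and Refutations

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. An event holds *with high probability* (whp) if its probability tends to $1$ as $NM\to\infty$ within the stated range of $N$ and $M$. Inequalities are claimed only for large enough instances.

### 3.1 Problem Definition

**Definition (random JSP instance).** There are $N$ jobs $J^j=(J^j_1,\dots,J^j_M)$. Operation $J^j_i$ uses machine $m(J^j_i)=\phi_j(i)$, where the *routes* $\phi_j$ are independent uniform permutations of $[M]$. The durations $\tau(J^j_i)$ are independent of one another and of the routes. They have a fixed distribution $G$ on $(0,\tau_{max}]$, with mean $\mu$ and variance $\sigma^2\ge0$.

Except when discussing integer durations, we scale time so that $\tau_{max}=1$. All constants may depend on $G$.

**Definition (timetable).** A *timetable* for a deadline $T$ gives each operation a start time $S(o)\ge0$, so that each operation starts no earlier than the end of the previous operation of its job, and ends by time $T$. Operation $o$ is *in process* during $[S(o),S(o)+\tau(o))$. Two operations *conflict* if they are in process on the same machine at the same time. A timetable without conflicts is a *feasible schedule*.

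We write $\ell(S)$ for the makespan of $S$ and $\ell_{min}$ for the optimal makespan. We also put $L=\mu\max(N,M)$. A fictitious operation $o^\emptyset$ has $S(o^\emptyset)=0$.

### 3.2 Refutations

**Definition (atom, zone).** Let $o$ and $o'$ belong to different jobs, or let exactly one of them be $o^\emptyset$. An *atom* is a condition on $S(o)$ and $S(o')$, together with a threshold $\kappa\in\mathbb R$, such that the condition

- holds whenever $S(o)-S(o')<\kappa-\tau_{max}$, and
- fails whenever $S(o)-S(o')>\kappa+\tau_{max}$.

A *zone* is a finite set of atoms. A timetable is *in* the zone if it satisfies all of them.

Upper and lower bounds on a start time are atoms. So is a disjunctive arc, "$o$ ends before $o'$ starts". The negation of an atom is an atom.

**Definition (refutation).** A *refutation of $T$ of strength $k$* is a sequence of zones that ends with the zone having no atoms. Each zone $Z$ must be justified by one of the following rules, which refer to timetables for the deadline $T$.

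1. *Merge.* There are earlier zones $Z'$ and $Z''$, possibly equal, such that every timetable in $Z$ is in $Z'$ or in $Z''$.
2. *Machine relaxation.* There is a set of at most $k$ machines such that every timetable in $Z$ has a conflict on one of them.
3. *Job relaxation.* There is a set of at most $k$ jobs such that every timetable in $Z$ has a conflict between two of them.
4. *Fractional relaxation.* Under every probability distribution on the timetables in $Z$, there are a machine and a time at which the expected number of operations in process exceeds $1$.

The *size* of the refutation is the number of zones.

By induction, no zone of a refutation contains a feasible schedule, so a refutation proves that $\ell_{min}>T$. A refutation of $T$ also refutes every smaller deadline. Every $T<\ell_0$ has a refutation of size $1$ and strength $1$.

### 3.3 Solvers That Produce Refutations

*Branch and bound.* A search node defined by bounds and arcs is a zone, and branching on an atom is a merge. Rules 2–4 cover pruning by longest paths, one-machine bounds, two-job bounds and the time-indexed linear program. Deducing an atom $A$ at a node $Z$, for instance by edge finding, costs one relaxation step for $Z\cup\{\neg A\}$ and one merge.

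*Multiway branching.* Choosing which of $n$ operations goes first on a machine costs $O(n^2)$ steps. For $i\le q\le n$, let $Z_{i,q}$ add to $Z$ the arcs from operation $i$ to the others among the first $q$. A timetable in $Z_{i,q-1}$ is in $Z_{i,q}$, or in $Z_{q,q}$, or in the zone where $i$ and $q$ conflict. So $Z=Z_{1,1}$ can be derived from the zones $Z_{i,n}$. The block rule of Brucker et al. (1994) is a sequence of such choices of first and last operations. The case it omits is refuted by propagating bounds through the blocks, one machine at a time.

*Clause learning.* A clause over atoms is the complement of a zone, and resolution is a merge. Thus the system covers lazy clause generation (Ohrimenko, Stuckey, & Codish, 2009) with bound and precedence literals and propagators of the above kinds, under any branching, learning and restart policy.

*Integer time.* Suppose that the durations and $T$ are integers. Then $S\mapsto\lceil S\rceil$ maps timetables to integer timetables. An operation is in process at time $t$ under $\lceil S\rceil$ exactly when it is in process at time $\lfloor t\rfloor$ under $S$. Bounds and arcs for $\lceil S\rceil$ are atoms for $S$. Hence a refutation over bounds and arcs that is valid for integer timetables yields one of the same size and strength in our sense.

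### 3.4 Probabilistic Tools

We use Hoeffding's inequality and the following Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables, $\mathbb E[X]\le n$, and $0<\eta\le1$, then $\mathbb P[X\ge\mathbb E[X]+\eta n]\le e^{-\eta^2n/3}$.

A uniform permutation of $[M]$ takes prescribed values at $r$ given positions with probability at most
$$\frac{(M-r)!}{M!}\le (M!)^{-r/M}\le\Big(\frac eM\Big)^r. \tag{3.1}$$

**Lemma 1.** *Let $\phi$ be a uniform permutation of $[M]$, let $0\le f(i,m)\le5$, and let $Y=\sum_if(i,\phi(i))$. Then $\mathbb E[e^Y]\le\exp(100\,\mathbb E[Y])$.*

*Proof.* On $[0,5]$ we have $e^x\le1+30x$. Expand $\prod_i\big(1+30\sum_mf(i,m)\mathbf 1[\phi(i)=m]\big)$ and apply (3.1) to each term. The expectation is at most $\prod_i\big(1+\frac{30e}M\sum_mf(i,m)\big)\le\exp(30e\,\mathbb E[Y])$. ∎

An operation is *long* if its duration is at least $\mu/2$. This happens with probability at least $\mu/2$. The durations are *regular* if, for every $n$, any $n$ consecutive operations of a job

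- have total duration within $2\sqrt{n\log(NM)}$ of $\mu n$, and
- include at least $\mu n/2-2\sqrt{n\log(NM)}$ long operations.

For regular durations, any $n$ consecutive operations of total duration $V$ satisfy
$$n\le 2V/\mu+16\mu^{-2}\log(NM). \tag{3.2}$$

Our lower bounds concern the range
$$\sqrt M\log M\le N\le aM, \tag{3.3}$$
where $a\ge1$ is fixed. In this range $M\le N^2$ and $\sqrt{M\log(NM)}=o(N)$.

**Lemma 2.** *The durations are regular whp. In the range (3.3), $\ell_0=L+o(N)$ whp.*

*Proof.* By Hoeffding's inequality, regularity fails with probability at most $3NM^2(NM)^{-8}$. In the range (3.3), regularity gives every job length $\mu M+o(N)$. Each workload is a sum of $N$ independent durations, so whp all workloads are $\mu N+O(\sqrt{N\log N})$. ∎

## 4. The Limits of Short Refutations

In this section we show that a short refutation cannot improve $\ell_0$ by $\epsilon N$.

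The idea is as follows. We confine each job to a randomly chosen band of start times, called its lane. After this, each zone of a short refutation constrains only a few jobs. Each lane contains many narrow tracks, and a few scheduled jobs can obstruct only a small fraction of the tracks of any other job. The remaining tracks leave enough room to satisfy every relaxation.

### 4.1 Lanes

Assume (3.3), fix $0<\epsilon\le1$, and let $T=L+\epsilon N$. Set
$$\eta=\frac\epsilon{40},\qquad \delta=\frac{\eta^2\mu^2}{36000},\qquad w=\lceil30\eta^{-2}\log N\rceil,\qquad K=\lceil2\log_2N\rceil,$$
$$H=\frac{\epsilon N}{28K},\qquad B=\Big\lfloor\frac H{7w}\Big\rfloor,\qquad k=\lfloor\delta B\rfloor.$$
Both $B$ and $k$ are $\Theta(N/\log^2N)$. Define $g$ by $M(\mu+g)=L+\epsilon N/2$. Then $0<g\le a+1$, and
$$\frac{N\mu}{M(\mu+g)}\le\frac1{1+\epsilon/2}\le1-13\eta. \tag{4.1}$$

**Definition (lanes, box).** The *lanes* $\lambda_1,\dots,\lambda_N\in\mathbb Z$ are independent of one another and of the instance, with distribution $p(v)=2^{-|v|}/3$. Put $b(o^\emptyset)=0$ and
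$$b(J^j_i)=3H(\lambda_j+K)+\sum_{i'<i}\big(\tau(J^j_{i'})+g\big).$$
The *box* consists of all $S$ with $b(o)\le S(o)\le b(o)+H$ for every operation $o$.

Suppose that the durations are regular and all $|\lambda_j|\le K$. Then, throughout the box, start times are nonnegative and every job ends by time
$$\mu M+o(N)+Mg+7KH\le T. \tag{4.2}$$

Consider an atom on $o,o'$ with threshold $\kappa$, and let $d=b(o)-b(o')$. Call the atom *dead* if $d>\kappa+H+1$, and *open* if $|d-\kappa|\le H+1$. In the box, $S(o)-S(o')$ is within $H$ of $d$. So a dead atom fails throughout the box, and an atom that is neither dead nor open holds throughout the box. A job is *active* in a zone if one of its operations occurs in an open atom of that zone.

**Lemma 3.** *Fix an instance and a zone $Z$. The probability, over the lanes, that $Z$ has no dead atom and has more than $k$ active jobs is at most $2(2/3)^{k/2}$.*

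*Proof.* Assign each atom to its job of highest index, and reveal $\lambda_1,\dots,\lambda_N$ in order. Let $A_j$ be the set of values of $\lambda_j$ for which no atom assigned to job $j$ is dead. This set is determined by the earlier lanes. It is an intersection of half-lines, and hence an interval of $\mathbb Z$.

Let $\partial A_j$ be the set of elements of $A_j$ that have a neighbor outside $A_j$. Distinct elements of $\partial A_j$ have distinct outside neighbors, and neighboring probabilities differ by a factor of $2$. Therefore $p(\partial A_j)\le2(1-p(A_j))$. It follows that
$$W_j=\mathbf 1[\lambda_j\in A_j]+\tfrac12\mathbf 1[\lambda_j\in\partial A_j]$$
has conditional expectation at most $1$, so $\mathbb E[\prod_jW_j]\le1$.

Suppose that no atom is dead, so that every $W_j\ge1$. If an open atom is assigned to job $j$, then moving $\lambda_j$ one step in the appropriate direction increases its $d$ by $3H>2H+2$ and makes it dead. Thus $W_j=3/2$. By Markov's inequality, the probability that no atom is dead and at least $k/2$ jobs are assigned an open atom is at most $(2/3)^{k/2}$.

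The same bound holds when each atom is assigned to its job of lowest index. Every active job is assigned an open atom under one of the two assignments. ∎

### 4.2 Tracks

Cut each job into at most $B$ *segments* of $\lceil M/B\rceil\le2M/B$ consecutive operations, the last possibly shorter. Given a set $U$ of at most $k$ machines, also cut just before and just after each operation on a machine of $U$. Call the resulting pieces *$U$-segments*. A job has at most $3B$ of them.

Let $\beta_U(o)$ be the number of $U$-segments of the job that precede the one containing $o$. Then $0\le\beta_U(o)-\beta_\emptyset(o)\le2k$, and $\beta_\emptyset$ does not depend on the routes.

**Definition (track, run).** A *track* is a number $x\in\{0,\dots,B-1\}$. Given $U$ and a track for its job, operation $o$ has *release time*
$$\rho(o)=b(o)+\big(x+2\beta_U(o)\big)w$$
and *window* $[\rho(o),\rho(o)+2w+1]$. A *$U$-run* of the job consists of a track and an *offset* $\xi\in[0,2w]$ for each $U$-segment. It starts each operation $o$ at time $\rho(o)+\xi$, using the offset of the $U$-segment containing $o$.

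In a run, $S(o)-b(o)$ is nondecreasing along the job and lies in $[0,7Bw]\subseteq[0,H]$. So a run respects the order of the job and stays in the box. Each operation is processed inside its window.

The operations of one job whose windows meet a given interval of length $2w+1$ are consecutive, and their total duration is at most $4w+3$. By (3.2), and because $w\ge\log(NM)$, their number is at most
$$R=30w/\mu^2. \tag{4.3}$$

**Definition (safe track).** Let $A$ be a set of jobs, each with a chosen track and with windows defined by $\beta_\emptyset$. Let $j\notin A$, and fix $U$ and a track $x$ for job $j$. A *threat* to a $U$-segment of job $j$ is a pair $(o,o')$ such that $o$ is in that segment, $o'$ belongs to a job of $A$, $m(o)=m(o')$, and the two windows intersect. The track $x$ is *safe* if every $U$-segment of job $j$ has at most $\eta w$ threats.

**Lemma 4.** *Fix regular durations and any lanes. Whp over the routes, the following holds for all $A$ with $|A|\le3k$, all choices of tracks for $A$, all $j\notin A$, and all $U$ with $|U|\le k$: at least $(1-\eta)B$ tracks of job $j$ are safe.*

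*Proof.* Fix $A$, its tracks, $j$ and $U$, and condition on $\phi_j$. This determines the windows of the jobs in $A$, and the windows of job $j$ on every track. Fix also a set $X$ of more than $\eta B$ tracks, and one $U$-segment of job $j$ for each $x\in X$. We bound the probability that each chosen segment has more than $\eta w$ threats on its track.

For $j'\in A$, let $f(i,m)$ count the tracks $x\in X$ for which the operation of job $j$ on machine $m$ lies in the chosen segment and has a window meeting that of $J^{j'}_i$. Job $j'$ contributes
$$Y_{j'}=\sum_if(i,\phi_{j'}(i))$$
threats in total. Windows have length $2w+1$ and tracks are $w$ apart, so $f\le5$. By (4.3),
$$\mathbb E[Y_{j'}]=\frac1M\sum_{i,m}f(i,m)\le\frac1M\cdot|X|\cdot\frac{2M}B\cdot R\le2R.$$
The $Y_{j'}$ are independent, so Lemma 1 gives
$$\mathbb P\Big[\sum_{j'\in A}Y_{j'}>\eta^2wB\Big]\le\exp(600kR-\eta^2wB)\le\exp(-\eta^2wB/2)\le N^{-15B}.$$
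The number of choices that we fixed is at most
$$(NB+1)^{3k}\cdot N\cdot(M+1)^k\cdot(3B+1)^B\le N^{11B}.$$
A union bound completes the proof. ∎

Let $r(o)=b(o)+2w\beta_\emptyset(o)$. This is the release time of $o$ on track $0$ when $U=\emptyset$.

**Lemma 5.** *Fix regular durations, and lanes with all $|\lambda_j|\le K$. Whp over the routes, for every machine $m$ and every interval $Q$ of length at most $(1+\eta)Bw$,*
$$\sum_{o:\ m(o)=m,\ r(o)\in Q}\tau(o)\le(1-10\eta)Bw.$$

*Proof.* It suffices to consider closed intervals of length $D=(1+\eta)Bw+1$ that have an integer left endpoint and meet $[0,T]$. There are polynomially many.

The operations of one job with $r(o)\in Q$ are consecutive. Suppose there are $n$ of them, with total duration $V$. Then $V+gn\le D+1+g$. By (3.2) we have $n=O(D)$, so regularity gives $\mu n\ge V-o(D)$. Hence $V\le(1+o(1))D\mu/(\mu+g)$.

The sum in the lemma has one independent $[0,1]$-valued term for each job, with mean $V/M$. By (4.1), the mean of the sum is at most
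$$(1+o(1))(1-13\eta)D\le(1-11\eta)Bw.$$
The inequality therefore fails with probability at most $\exp(-\eta^2Bw/3)$. Since $Bw=\Theta(N/\log N)$, a union bound applies. ∎

Call an instance together with its lanes *good* if the durations are regular, all $|\lambda_j|\le K$, and the conclusions of Lemmas 4 and 5 hold. Since $\mathbb P[|\lambda_j|>K]\le N^{-2}$, the pair is good whp. For a good pair, (4.2) shows that any choice of runs for all the jobs is a timetable.

### 4.3 Analysis

A *placement* of a set $A$ of jobs is a choice of $\emptyset$-runs for those jobs with no conflicts among them. The next lemma shows that a small placement survives every relaxation.

**Lemma 6.** *Let the instance and lanes be good, and let $P$ be a placement of $A$, where $|A|\le3k$.*

*(a) For each $j\notin A$, $P$ extends to a placement of $A\cup\{j\}$.*

*(b) There is a distribution on timetables in the box that agree with $P$, under which the expected number of operations in process on each machine at each time is at most $1$.*

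*(c) For each set $U$ of at most $k$ machines, some timetable in the box agrees with $P$ and has no conflict on $U$.*

*Proof.* (a) Take $U=\emptyset$ and a safe track. Every conflict with $P$ comes from a threat. Each threat forbids an interval of offsets of length at most $2$. In each segment the forbidden offsets thus have measure at most $2\eta w$, and we choose any other offset.

(b) For each $j\notin A$, choose a safe track $x$ uniformly at random, again with $U=\emptyset$. Then choose each offset $\xi$ uniformly among those in $[0,w)$ that cause no conflict with $P$. The start time $S(o)=r(o)+xw+\xi$ lies in $[r(o),r(o)+Bw]$, and its density is at most
$$\frac1{(1-\eta)B\cdot(1-2\eta)w}\le\frac1{(1-3\eta)Bw}.$$

Fix a machine $m$ and a time $t$. If an operation of $P$ is in process on $m$ at time $t$, then no other operation is. Otherwise, consider an operation $o$ on $m$ from a job outside $A$. It is in process at time $t$ with probability at most $\tau(o)/((1-3\eta)Bw)$, and only if $r(o)\in[t-Bw-1,t]$. By Lemma 5 these probabilities sum to less than $1$.

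(c) For each $j\notin A$ independently, choose a track uniformly among those that are safe for this $U$. Call $[qw,(q+1)w)$ *frame $q$*. Fix $m\in U$ and $q$, and consider the operations on $m$ from jobs outside $A$.

For such an operation $o$, at most one track puts $\rho(o)$ in frame $q$. No track does so unless $r(o)$ lies in a certain interval of length $(B+4k)w\le(1+\eta)Bw$. By Lemma 5, the total duration of the operations released in frame $q$ has mean at most
$$\frac{(1-10\eta)Bw}{(1-\eta)B}\le(1-9\eta)w.$$
It exceeds $(1-8\eta)w$ with probability at most $e^{-\eta^2w/3}\le N^{-10}$. There are at most $N^4$ relevant pairs $(m,q)$, so we can fix safe tracks for which this never happens.

We now process on $m$, inside frame $q+1$, the operations released in frame $q$. Suppose there is at least one such operation $o$. Its window contains frame $q+1$. Because its track is safe, at most $\eta w$ operations of $P$ use $m$ during that frame. They leave at most $\eta w+1$ free intervals, of total length at least $(1-\eta)w$.

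Fill these intervals from left to right, moving to the next interval when the next operation does not fit. Less than one time unit is wasted in each interval that we leave. Since $(1-2\eta)w-1\ge(1-8\eta)w$, all the operations fit.

Each operation placed in this way starts between $0$ and $2w$ after its release, and forms a $U$-segment by itself. Give all other $U$-segments offset $0$. Each job outside $A$ now has a $U$-run, and there is no conflict on $U$. ∎

**Theorem 1.** *For every $a\ge1$ and $\epsilon>0$ there is $c>0$ such that the following holds whp in the range (3.3). No deadline $T\ge\ell_0+\epsilon N$ has a refutation of strength at most $cN/\log^2N$ and size at most $\exp(cN/\log^2N)$.*

*Proof.* A refutation also refutes smaller deadlines. By Lemma 2, after decreasing $\epsilon$, it is therefore enough to treat $T=L+\epsilon N$ with $\epsilon\le1$.

By Markov's inequality, whp the instance is such that random lanes make it good with probability at least $1/2$. Fix such an instance. Suppose that $T$ has a refutation of strength $k$ and size at most $\frac18(3/2)^{k/2}$. By Lemma 3, with probability at least $3/4$ every zone of the refutation has a dead atom or has at most $k$ active jobs. Fix good lanes with this property.

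Call a zone of the refutation *live* if it has no dead atom and some placement of its active jobs satisfies all its open atoms. Every timetable in the box that agrees with such a placement is in the zone. The last zone has no atoms, so it is live. Let $Z$ be the first live zone, with placement $P$. We show that no rule justifies $Z$.

Parts (c) and (b) of Lemma 6 exclude the machine and fractional relaxations. To exclude a job relaxation, use part (a) to extend $P$ to the at most $k$ jobs concerned, and give the remaining jobs arbitrary runs.

Finally, suppose that $Z$ is obtained by merging $Z'$ and $Z''$. Use part (a) to extend $P$ to the active jobs of whichever of $Z',Z''$ have no dead atom. This involves at most $3k$ jobs in all. Give the remaining jobs arbitrary runs. The resulting timetable is in the box and in $Z$, so it is in one of the two earlier zones, say $Z'$. Then $Z'$ has no dead atom. Restricting our placement to the active jobs of $Z'$ shows that $Z'$ is live, contrary to the choice of $Z$.

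Since $k=\Theta(N/\log^2N)$, the theorem follows. ∎

## 5. Quality of the Trivial Lower Bound

To apply Theorem 1 to proofs of optimality, we need to know that the optimum lies well above $\ell_0$.

When $N\le M$, a schedule of makespan close to $\ell_0$ lets the jobs wait very little. There are too few ways of distributing this waiting time to avoid every conflict.

**Lemma 7.** *There is $\gamma>0$ such that, for $\sqrt M\log M\le N\le M$, whp $\ell_{min}>\mu M+\gamma N$.*

*Proof.* Let $h=\mu/4$ and $\theta=2\gamma/h$, with $\gamma$ small enough that $\theta\le\mu/16$. Condition on regular durations. Each job then has length at least $\mu M-\gamma N$ and has at least $\mu M/4$ long operations.

In a schedule of makespan at most $\mu M+\gamma N$, the integer
$$q(J^j_i)=\Big\lfloor\frac1h\Big(S(J^j_i)-\sum_{i'<i}\tau(J^j_{i'})\Big)\Big\rfloor$$
is nondecreasing in $i$ and lies in $[0,\theta N]$. Cut each job into at most $N$ blocks of at most $2M/N$ operations. The *profile* of the schedule lists the values of $q$ at the first and last operation of every block. The number of possible profiles is at most
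$$\binom{2N+\lfloor\theta N\rfloor}{\lfloor\theta N\rfloor}^N\le\exp\big(N^2\theta\log(3e/\theta)\big). \tag{5.1}$$

Fix a profile. *Mark* each long operation in a block whose two listed values agree. The other blocks of a job contain at most $2\theta M$ operations, so each job has at least $\mu M/8$ marked operations.

The profile confines the start of a marked operation to an interval $[u,u+h)$. The operation is then in process at the unique multiple of $h$ in $[u+h,u+2h)$, which we call its *stamp*. Stamps within a job are distinct. All stamps lie in $(0,2M)$, so they take at most $8M/\mu$ values. By convexity, the number of pairs of marked operations with equal stamps is at least
$$\frac{\mu NM}{16}\Big(\frac{\mu^2N}{64}-1\Big)\ge\frac{\mu^3N^2M}{2048}.$$
In a feasible schedule, each such pair uses two different machines.

Reveal the routes one job at a time. If no pair has yet shared a machine, the $i$th operation of the next job must avoid $f_i<M$ machines. Here $f_i$ counts the operations of earlier jobs with the same stamp, and $f_i=0$ if the operation is unmarked.

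Brègman's (1973) theorem says that if position $i$ has $r_i$ allowed values, then at most $\prod_i(r_i!)^{1/r_i}$ permutations are allowed. Put $\psi(r)=\frac1r\log r!$. Since $(r!)^{1/r}\le(r+1)/2$, for $r<M$ we have
$$\psi(r+1)-\psi(r)=\frac{\log(r+1)-\psi(r)}{r+1}\ge\frac{\log2}M.$$
So the next route is allowed with probability at most
$$\prod_ie^{\psi(M-f_i)-\psi(M)}\le2^{-\sum_if_i/M}.$$
Multiplying over the jobs, the profile belongs to a feasible schedule with probability at most $2^{-\mu^3N^2/2048}$. For small $\gamma$, the product of this bound and (5.1) tends to $0$. ∎

When $N/M$ is large, jobs spend most of their time waiting, and this count is too weak. Instead we find a time scale on which most jobs advance at nearly constant speed. On that scale the scheduler has too little freedom to cancel random fluctuations in the workloads, so machines must sometimes be idle.

**Lemma 8.** *For every $a\ge1$ there is $\gamma>0$ such that, for $M\le N\le aM$, whp $\ell_{min}>(\mu+\gamma)N$.*

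*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $a\ge1$ there is $\gamma>0$ such that whp $\ell_{min}\ge\ell_0+\gamma N$ in the range (3.3).*

*Proof.* Combine Lemmas 2, 7 and 8. ∎

## 6. The Easy-Hard-Easy Pattern

To prove optimality, a solver must rule out every deadline below $\ell_{min}$. We also consider a less demanding task.

**Definition ($\epsilon$-certificate).** An *$\epsilon$-certificate* is a feasible schedule $S$ together with a refutation of $\ell(S)/(1+\epsilon)$. Its size and strength are those of the refutation.

### 6.1 The Hard Region

**Theorem 3.** *For every $a\ge1$ there are $c,\epsilon_0>0$ such that the following hold whp for refutations of strength at most $cN/\log^2N$.*

*(a) If $\sqrt M\log M\le N\le aM$, every refutation of a deadline $T\ge\ell_{min}-cN$ has size greater than $\exp(cN/\log^2N)$.*

*(b) If $1/a\le N/M\le a$, every $\epsilon$-certificate with $\epsilon\le\epsilon_0$ has size greater than $\exp(cN/\log^2N)$.*

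*Proof.* Take $\gamma$ from Theorem 2, and apply Theorem 1 with $\gamma/2$ in place of $\epsilon$. Part (a) follows once $c\le\gamma/2$. In part (b) we have $\ell_0\le aN$, so for small $\epsilon_0$,
$$\frac{\ell(S)}{1+\epsilon}\ge\frac{\ell_0+\gamma N}{1+\epsilon_0}\ge\ell_0+\frac{\gamma N}2.\qquad∎$$

Dynamic programming shows that the exponent is correct up to logarithmic factors.

**Proposition 1.** *If all durations are integers in $[\tau_{max}]$, every nonnegative integer $T<\ell_{min}$ has a refutation of strength $1$ and size $O\big((T+1)(2(M+1)\tau_{max})^N\big)$. For fixed $\tau_{max}$, this is $\exp(O(N\log N))$ in the range (3.3).*

*Proof.* By §3.3 we may work with integer timetables. The *state* at time $t$ records, for each job, how many operations started before $t$ and how much of the last one remains at time $t$. There are at most $((M+1)\tau_{max})^N$ states for each $t$, and each is a zone defined by bounds.

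Call a state *doomed* if every timetable in it has a conflict at time $t$ or later. The initial state contains all timetables and is doomed. We derive all doomed states in decreasing order of $t$. Those with $t=T$ contain no timetable, so rule 2 applies to them.

For $t<T$, split a doomed state by asking, for each job, whether its next operation starts at time $t$. This gives a binary tree of merges with at most $2^N$ leaves. A nonempty leaf determines the operations in process at time $t$ and the state at time $t+1$.

If the leaf is empty or has a conflict at time $t$, rule 2 applies. Otherwise the next state is doomed. For if it had a conflict-free continuation, we could attach that continuation to the first $t+1$ time units of a timetable in the leaf, and the original state would not be doomed. The leaf therefore follows by a merge. Finally, $T\le NM\tau_{max}$. ∎

### 6.2 The Easy Regions

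Under the priority rule $\pi_\infty$, each machine processes its operations $J^j_i$ in lexicographic order of $(i,j)$, and each operation starts as early as this order permits. The next two theorems are proved in Appendix A.

**Theorem 4.** *For every $\epsilon>0$ there is $a'$ such that, if $N/M\le1/a'$ or $N/M\ge a'$, then whp $\pi_\infty$ gives a makespan less than $(1+\epsilon)\ell_0$.*

**Theorem 5.** *Whp $\ell_{min}=\ell_0$, and a polynomial-time algorithm finds an optimal schedule, in each of the following cases:*

*(a) $\sigma>0$ and $N\le\sqrt M/\log^2M$;*

*(b) $N/(M^2\log N)\to\infty$, with $N\ge2$.*

Theorems 3(b) and 4 together give the conjectured pattern.

**Corollary 1.** *For every $a\ge1$ and every sufficiently small $\epsilon>0$, there are $a'>a$ and $c>0$ such that the following hold whp.*

1. *If $N/M\le1/a'$, an $\epsilon$-certificate of size $1$ and strength $1$ can be found in polynomial time.*
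2. *If $1/a\le N/M\le a$, every $\epsilon$-certificate of strength at most $cN/\log^2N$ has size greater than $\exp(cN/\log^2N)$.*
3. *If $N/M\ge a'$, an $\epsilon$-certificate of size $1$ and strength $1$ can be found in polynomial time.*

## 7. Limitations and Extensions

Our lower bounds need no complexity assumption, but they apply only to the system of §3.2. That system does not include:

- dominance rules that discard feasible schedules meeting the deadline;
- general cutting planes or semidefinite relaxations;
- literals of the form $S(o)\ne t$, or literals expressing a time lag within one job.

The bounds concern certifying a schedule. They do not show that local search is slow to find a good one.

For exact solution, we have not treated the polylogarithmic window around $N=\sqrt M$, or the range between bounded $N/M$ and that of Theorem 5(b). Our constants are far too small to predict running times on benchmarks, and we do not identify the ratio at which difficulty peaks.

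## 8. Conclusions

For branch and bound and clause learning as modeled here, the easy-hard-easy conjecture holds. Table 1 summarizes the results. In the hard region, better branching heuristics, learning, restarts and stronger one-machine propagation cannot bring the number of steps below $\exp(N^{1-o(1)})$.

**Table 1.** Size of the shortest refutation, whp, for strength between $1$ and $cN/\log^2N$. The last three rows use the constants of Corollary 1.

| Task | Range | Size | Source |
|---|---|---|---|
| Optimality | $N\le\sqrt M/\log^2M$ and $\sigma>0$ | $1$ | Theorem 5 |
| Optimality | $\sqrt M\log M\le N\le aM$ | $\exp(\Omega(N/\log^2N))$ | Theorem 3 |
| Optimality | $N\gg M^2\log N$ | $1$ | Theorem 5 |
| Factor $1+\epsilon$ | $N/M\le1/a'$ | $1$ | Theorem 4 |
| Factor $1+\epsilon$ | $1/a\le N/M\le a$ | $\exp(\Omega(N/\log^2N))$ | Theorem 3 |
| Factor $1+\epsilon$ | $N/M\ge a'$ | $1$ | Theorem 4 |

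## Appendix A: Additional Proofs

Notation introduced in each proof is local to that proof.

### Proof of Lemma 8

We use two standard devices. A Lipschitz function is nearly linear at some scale (compare Dorronsoro, 1985), and a random sum can be controlled uniformly by chaining (Dudley, 1967).

We will choose constants $\theta<1$, $D>1$, $s_0$ and $\gamma$, in this order. The first three are integer powers of $2$, and $s_0\ge\max(1/\theta,256a/\mu)$. Put
$$Q=(D/\theta)^2,\qquad s_r=s_0D^r\quad(0\le r\le Q),\qquad W=s_Q\lceil\log^2M\rceil,\qquad\zeta=4\gamma/\mu\le\tfrac14.$$
Condition on regular durations.

*Reduction to a short period.* Suppose that a feasible schedule has makespan at most $(\mu+\gamma)N$. The total work is at least $(\mu-\gamma)NM$, so the machines have at most $2\gamma NM$ idle time in $[0,(\mu+\gamma)N]$. This interval contains at least $\mu N/W$ disjoint periods of length $W$. One of them has at most $\zeta MW/2$ idle time.

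Let the *stretch* of a job consist of its first $n_0=\lceil3W/\mu\rceil$ operations that start no earlier than this period, or of all such operations if there are fewer. By regularity, $n_0$ consecutive operations take longer than $W$. So all the work in the period is done on stretches, except for at most one operation per machine.

Shift the period to $[0,W]$, and let $y_j(t)$ be the work done on stretch $j$ by time $t$. These functions witness the following event.

> $\mathcal E$: The stretches can be processed according to nondecreasing 1-Lipschitz functions $y_j$, with $y_j(0)=0$, so that no machine works at a rate above $1$ and the total work done by time $W$ is at least $(1-\zeta)MW$.

There are at most $(M+1)^N$ choices of stretches. For a fixed choice, $\mathcal E$ depends only on the machines of their operations. Since $(1-n_0/M)^{-n_0}\le2$, its probability is at most $2^N$ times what it would be if those machines were independent and uniform.

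It therefore suffices to prove that $\mathbb P[\mathcal E]\le\exp(-\Omega(M\log^2M))$ for fixed stretches with independent uniform machines. We work in that model from now on.

*Plans.* Fix a scale $s\in\{s_0,\dots,s_{Q-1}\}$ and let $n=W/s$. A *plan* is an array $z_j(t)$, for $j\in[N]$ and $t\in\{0,\dots,n\}$, with $z_j(0)=0$ and $0\le z_j(t)-z_j(t-1)\le2s$. Write $\|z-z'\|=\sum_{j,t}|z_j(t)-z'_j(t)|$.

Lay the operations of stretch $j$ end to end, starting at $0$. The plan assigns the work lying in $[z_j(t-1),z_j(t))$ to *slot* $t$. Let $X_z(m,t)$ be the work of machine $m$ assigned to slot $t$. Divide the machines into fixed pairs, leaving one out if $M$ is odd, and define the *imbalance*
$$\Phi(z)=\sum_{t=1}^n\ \sum_{\text{pairs }\{m,m'\}}|X_z(m,t)-X_z(m',t)|.$$

A witness to $\mathcal E$ gives a plan $\bar y_j(t)=y_j(ts)$ with increments at most $s$. We have $X_{\bar y}\le s$ and $\sum_{m,t}(s-X_{\bar y}(m,t))\le\zeta MW$. Hence
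$$\Phi(\bar y)\le\zeta MW. \tag{A.1}$$

A plan is *simple* if each $z_j$ takes values in $\theta s\mathbb Z$ at the multiples of $D$ and is linear between them. There are at most $(2D/\theta+1)^{Nn/D}\le(3/\theta)^{Nn}$ simple plans.

**Claim 8.1.** *For every witness to $\mathcal E$ there are a scale $s$ and a simple plan $p$ such that $\|\bar y-p\|\le2\theta sNn$ and $p$ assigns at least $MW/2$ work.*

*Proof.* Let $v_{j,r}$ be the derivative of the piecewise linear function that interpolates $y_j$ at the multiples of $s_r$. Let $E_r=\sum_j\int_0^Wv_{j,r}^2$, which lies in $[0,NW]$. The function $v_{j,r+1}$ is obtained by averaging $v_{j,r}$ over intervals of length $s_{r+1}$. Therefore
$$E_r-E_{r+1}=\sum_j\int_0^W(v_{j,r}-v_{j,r+1})^2.$$
For some $r<Q$ this is at most $NW/Q$. By Cauchy–Schwarz, $\sum_j\int|v_{j,r}-v_{j,r+1}|\le NW/\sqrt Q$.

Take $s=s_r$. The two interpolations agree at the multiples of $Ds$. Their absolute differences, summed over all jobs and all multiples of $s$, are thus at most $DNW/\sqrt Q=\theta sNn$.

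Round the breakpoint values of the coarser interpolation down to multiples of $\theta s$. This gives a simple plan $p$ and changes each value by at most $\theta s$. The plan assigns at least $(1-\zeta)MW-N\theta s\ge MW/2$ work. ∎

**Claim 8.2.** *There is $c_1>0$, depending only on $\mu$ and $a$, such that every fixed plan $p$ that assigns at least $MW/2$ work satisfies*
$$\mathbb P\big[\Phi(p)<c_1Mn\sqrt s\big]\le e^{-c_1Mn}.$$

*Proof.* At least $MW/2-N$ operations are assigned in full. By regularity, at least $\mu MW/4-o(MW)$ of them are long. At most $Nn\le aMW/s_0$ operations are split between slots. So at least $\mu MW/8$ long operations lie within a single slot. Call these operations *marked*.

A slot holds at most $4aMs/\mu$ marked operations. Hence at least $\mu^2n/(64a)$ slots hold at least $\mu Ms/16$ each. A *cell* is one of these slots together with one of the machine pairs. The number of cells is $\Omega(Mn)$, with a constant depending only on $\mu$ and $a$.

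Reveal the machines of all unmarked operations. For each marked operation, reveal only the pair that contains its machine, or that its machine is unpaired. Call a cell *poor* if it receives fewer than $\mu s/16$ marked operations.

The number of marked operations received by a fixed set of $q$ cells is a sum of independent indicators with mean at least $q\mu s/8$. By the lower-tail Chernoff bound, all $q$ cells are poor with probability at most $e^{-q\mu s/64}\le e^{-4q}$. Take $q$ to be half the number of cells, rounded up. There are at most $4^q$ sets of cells. So, except with probability $e^{-q}$, at least half the cells are not poor.

In a cell that is not poor, $X_p(m,t)-X_p(m',t)$ is a constant plus $\nu\ge\mu s/16$ terms $\pm\tau(o)$. The signs are independent and uniform, and each $\tau(o)\ge\mu/2$. By the Littlewood–Offord inequality of Erdős (1945), such a sum lies in any given half-open interval of length $\mu$ with probability at most $\binom\nu{\lfloor\nu/2\rfloor}2^{-\nu}\le\nu^{-1/2}$. Its absolute value is therefore below $\mu^{3/2}\sqrt s/32$ with probability at most
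$$\Big(\frac{\sqrt{\mu s}}{16}+1\Big)\frac4{\sqrt{\mu s}}\le\frac12.$$
Different cells use different signs. By Hoeffding's inequality, except with probability $e^{-\Omega(Mn)}$, a quarter of the cells that are not poor contribute at least $\mu^{3/2}\sqrt s/32$ each to $\Phi(p)$. ∎

**Claim 8.3.** *There is an absolute constant $C$ such that the following holds with probability at least $1-e^{-Nn}$. For every plan $z$ with increments at most $s$, and every simple plan $p$ with $\|z-p\|\le2\theta sNn$,*
$$|\Phi(z)-\Phi(p)|\le C\theta^{1/4}Nn\sqrt s.$$

*Proof.* Write $\Phi(z)=\max_uF_u(z)$, where $F_u(z)=\sum_{m,t}u(m,t)X_z(m,t)$. Here $u$ takes the values $1$ and $-1$ on each pair in each slot, and is $0$ on an unpaired machine. There are at most $2^{Nn}$ choices of $u$.

Fix $u$ and two plans $z',z''$. Let $\Delta_o\le1$ be the amount of operation $o$ that they assign differently. A point of stretch $j$ that is assigned differently lies between $z'_j(t)$ and $z''_j(t)$ for some $t$. Hence $\sum_o\Delta_o^2\le\sum_o\Delta_o\le\|z'-z''\|$.

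The difference $F_u(z')-F_u(z'')$ is a sum of independent terms, one for each operation, with mean zero and absolute value at most $2\Delta_o$. Hoeffding's inequality gives
$$\mathbb P\big[|F_u(z')-F_u(z'')|>x\big]\le2\exp\Big(-\frac{x^2}{8\|z'-z''\|}\Big). \tag{A.2}$$

For $d=1,2,4,\dots,\theta s$, let $z^{[d]}$ be $z$ rounded down to multiples of $d$. This is a plan, and it has at most $(3s/d)^{Nn}$ possible values. Consider the chain
$$z^{[1]},\ z^{[2]},\ z^{[4]},\ \dots,\ z^{[\theta s]},\ p.$$
The link that starts at $z^{[d]}$ joins plans at distance at most $3dNn$. There are at most $(6s/d)^{2Nn}$ possibilities for this link together with $u$.

Apply (A.2) with $x_d=Nn\sqrt{72d\log(6s/d)}$. Except with probability $\sum_d2(6s/d)^{-Nn}\le e^{-Nn}$, every possible link changes $\Phi$ by at most its $x_d$. The sum of the $x_d$ is $O(\theta^{1/4}Nn\sqrt s)$. Finally, $|\Phi(z)-\Phi(z^{[1]})|\le2Nn\le2Nn\sqrt{\theta s}$. ∎

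We can now finish the proof. Choose $\theta$ so that $Ca\theta^{1/4}\le c_1/2$. Then choose $D$ so that $\frac aD\log(2D/\theta+1)\le c_1/2$, and fix $s_0$. There are now at most $e^{c_1Mn/2}$ simple plans at each scale.

Except with probability $\exp(-\Omega(M\log^2M))$, two things therefore hold at all $Q$ scales. Every simple plan that assigns at least $MW/2$ work has imbalance at least $c_1Mn\sqrt s$, and the conclusion of Claim 8.3 is true. By Claim 8.1, any witness to $\mathcal E$ would then satisfy, at some scale,
$$\Phi(\bar y)\ge\frac{c_1}2Mn\sqrt s\ge\frac{c_1MW}{2\sqrt{s_Q}}.$$
This contradicts (A.1) when $\gamma$ is small enough. ∎

### Proof of Theorem 4

Assume $\epsilon\le1$. Let $\theta=\epsilon\mu/10$ and $u=\mathbb E[e^{\theta\tau}]-1$, so that $u\le\theta\mu+\theta^2\le1$. Whp $\ell_0\ge(\mu-\theta)\max(N,M)$. It therefore suffices to bound the makespan by $(\mu+3\theta)\max(N,M)$.

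Say that $J^j_i$ belongs to *round* $i$. The makespan is the largest total duration of a *path*. This is a sequence of operations in which each step goes either to the next operation of the same job (a *job arc*) or to a later operation on the same machine (a *machine arc*).

*The case $N\ge a'M$.* Within one round, a path stays on one machine. So it determines machines $m_1,\dots,m_M$ such that its operations in round $i$ use $m_i$. In rounds that the path skips we keep its current machine, and before it starts we use its first machine. Whenever $m_{i+1}\ne m_i$, some *linking job* $j$ has $\phi_j(i)=m_i$ and $\phi_j(i+1)=m_{i+1}$. The duration of the path is at most $\sum_jY_j$, where
$$Y_j=\sum_i\tau(J^j_i)\mathbf 1[\phi_j(i)=m_i].$$

Fix the machines and the linking jobs. This prescribes $\phi_j$ at some number $p_j$ of positions. Let $A_j$ be the event that $\phi_j$ takes the prescribed values. Averaging over the durations and expanding the product, we obtain from (3.1)
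$$\mathbb E[\mathbf 1_{A_j}e^{\theta Y_j}]\le(1+u)^{p_j}\sum_r\binom{M-p_j}ru^r\frac{(M-p_j-r)!}{M!}\le\Big(\frac6M\Big)^{p_j}e^u.$$

Now sum $(6/M)^{\sum_jp_j}$ over all choices, one round at a time. Staying on the same machine contributes a factor $1$. Reusing the linking job of the immediately preceding step prescribes one new value and contributes at most $6$. Any other link prescribes two new values, and these links contribute at most $NM(6/M)^2$ in total.

By Markov's inequality, the makespan exceeds $(\mu+3\theta)N$ with probability at most
$$M(7+36N/M)^M\,e^{Nu-\theta(\mu+3\theta)N}\le(14+72N/M)^Me^{-2\theta^2N}.$$
This is at most $e^{-\theta^2N}$ when $a'$ is large.

*The case $M\ge a'N$.* Fix a sequence of operations in increasing order of priority, and designate $q$ of its steps as machine arcs. These arcs are all present with probability at most $(e^2/M)^q$. Indeed, by (3.1), each maximal group of $p\ge2$ operations joined by them contributes a factor $M(e/M)^p\le(e^2/M)^{p-1}$.

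Let $v=e^{-\theta^2}/(1+u)$. Give each sequence a factor $1+u$ for each operation, $e^2/M$ for each machine arc, and $v$ for each round that it advances. The factors for all possible next steps sum to at most
$$(1+u)\Big(v+\frac{e^2N}{M(1-v)}\Big)\le e^{-\theta^2/2}$$
when $a'$ is large. There are $NM$ starting points, and a path advances fewer than $M$ rounds. So the expected sum of $e^{\theta\cdot\text{duration}}$ over all paths is
$$O(NMv^{-M})=O\big(M^2e^{(\theta\mu+2\theta^2)M}\big).$$
The makespan therefore exceeds $(\mu+3\theta)M$ with probability $O(M^2e^{-\theta^2M})$. ∎

### Proof of Theorem 5

(a) We may assume $N\ge2$. Let $w=\lceil8\log(NM)\rceil$ and $B=\lceil24000N/\mu^2\rceil$, and cut the jobs into segments as in §4.2. Let $b(o)$ be the total duration of the operations that precede $o$ in its job.

Schedule a longest job without waiting, and give its operations the windows $[b(o),b(o)+2w+1]$. For the other jobs, use the release times $b(o)+2w\beta_\emptyset(o)$, with windows and offsets as in §4.2.

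Condition on regular durations and on the route of one job, and fix one of its segments. By (4.3), each other job poses at most $60w/(\mu^2B)$ threats to this segment in expectation. By Lemma 1, the total number of threats exceeds $w/2$ with probability at most $e^{w/4-w/2}\le(NM)^{-2}$. So whp no segment has more than $w/2$ threats.

We can then insert the jobs one at a time. In each segment the forbidden offsets have measure at most $w$, and we choose the least permitted offset in $[0,2w]$. Every job waits at most $\Delta=2wB=O(\sqrt M/\log M)$ in total. It remains to show that whp one job is longer than all the others by more than $\Delta$.

Let $F(x)$ be the probability that a job is longer than $x$. By Cramér's theorem (Petrov, 1975, Ch. VIII), the ratio of $F(\mu M+z\sigma\sqrt M)$ to the standard normal tail at $z$ tends to $1$, uniformly for $|z|\le M^{1/7}$. Since $\Delta\sqrt{\log M}=o(\sqrt M)$, it follows that
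$$F(x+\Delta)\ge(1-o(1))F(x-\Delta)\qquad\text{uniformly for }|x-\mu M|\le2\sqrt{M\log(NM)}.$$
Let $V$ be the largest length among jobs $2,\dots,N$. It lies in this range except with probability $o(1/N)$. The probability that we want is
$$N\,\mathbb E[F(V+\Delta)]\ge(1-o(1))\,N\,\mathbb E[F(V-\Delta)]-o(1).$$
Here $N\,\mathbb E[F(V-\Delta)]\ge1$, because some job is always a longest one.

(b) Suppose that every machine works without pause, in the order given by $\pi_\infty$. Condition on job $j$. For $i>1$, the difference $S(J^j_i)-S(J^j_{i-1})$ is a sum of $N-1$ independent terms in $[-1,1]$, one for each other job, and each term has mean $\mu/M$. By Hoeffding's inequality, the difference is below $1$ with probability $\exp(-\Omega(N/M^2))$. A union bound over the operations shows that whp the schedule is feasible. Its makespan is the largest workload. ∎
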